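\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\outp}{\mathrm{out}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\qedbox}{\hfill$\Box$\medskip}

\title{Near-optimal inapproximability of barter exchanges\\ with cycle length constraints up to $n^{1/3-\epsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clearing a barter exchange means choosing vertex-disjoint cycles of length at most $L$, with the largest total weight, in a digraph on $n$ vertices. Luo, Tang, Wu and Zeng proved that this is \textsc{NP-hard} to approximate within $\tfrac{14}{13}$ when $L$ may grow with $n$. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio is almost linear in $L$, for all $L$ from a large constant up to $n^{1/3-\epsilon}$.

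For weights in $\{0,1\}$, the hardness factor is $\Omega(L)$ when $L\le2^{(\log n)^{1-\epsilon}}$, and $L/(\log\log n)^{O(1)}$ when $n^{\epsilon}\le L\le n^{1/3-\epsilon}$. For unweighted graphs it is $\Omega(L/\log L)$ over the whole range.

A ratio of $L$ is achievable in polynomial time. The three bounds are therefore optimal up to a constant, a power of $\log\log n$, and $O(\log L)$, respectively.
\end{abstract}

\section{Introduction}

In a barter exchange, participants trade indivisible goods without money. The best known example is kidney exchange~\cite{roth}, where each participant is a patient together with a willing donor whose kidney the patient cannot accept. Trades take place along cycles, with each donor giving to the next patient. All transfers in a cycle have to happen together, so the market places a cap $L$ on the length of a cycle.

The resulting clearing problem asks for a heaviest packing of vertex-disjoint cycles of length at most $L$ in a digraph with $n$ vertices. It is solvable by matching when $L=2$ or when there is no cap. It is \textsc{NP-hard}~\cite{abs} and \textsc{APX-hard}~\cite{bmr} already for $L=3$. Luo, Tang, Wu and Zeng~\cite{luo} gave explicit hardness factors. Their main theorem gives $\tfrac{14}{13}$ for weighted graphs, with a cap that grows with the instance. For $L=3$ they give $\tfrac{434}{433}$ with weights and $\tfrac{698}{697}$ without.

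Larger factors follow from work on cycle packing. Chalermsook, Laekhanukit and Nanongkai~\cite[Theorem 1.5]{cln} proved \textsc{NP-hard}ness within $n^{1/2-\epsilon}$ for packing directed cycles under a cap of about $\sqrt n$; see also~\cite{gkrsy}. Their theorem applies to the clearing problem, even without weights. In terms of the cap, it gives a factor $L^{1-\epsilon}$ when $L$ is polynomial in $n$. For constant $L$, Guruswami and Lee~\cite{gl} proved a factor $\Omega(L/\log^{7}L)$ for packing $L$-cycles in undirected graphs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.\footnote{An earlier version of their work assumed the Unique Games Conjecture. Its factor is quoted as $\Omega(L)$ in~\cite{cln}, but is given as $\Omega(L/\log^4L)$ in~\cite{gl}.}

For constant $L$, clearing is a special case of $L$-set packing. After a series of hardness results~\cite{hss,lst,mz}, Hajiaghayi and Mittal~\cite{hm} showed that the best ratio for set packing is $(\tfrac14+o(1))L$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These lower bounds do not transfer directly. When sets are drawn as cycles, pieces of different cycles combine into new ones that encode no set. The bounds also concern constant $L$ only.

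We ask how the best ratio depends on $L$ when $L$ grows with $n$, and we nearly determine it for all caps up to $n^{1/3-\epsilon}$.

\subsection{Our contribution}

Fix a small $\epsilon>0$, let $L=L(n)$ be at least a large constant, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\begin{enumerate}
\item For weights in $\{0,1\}$ and $L\le2^{(\log n)^{1-\epsilon}}$, the clearing problem is hard to approximate within $\Omega(L)$ (Theorem~\ref{thm:weight}(a)).
\item For weights in $\{0,1\}$ and $n^{\epsilon}\le L\le n^{1/3-\epsilon}$, it is hard to approximate within $L/(\log\log n)^{O(1)}$ (Theorem~\ref{thm:weight}(b)).
\item For unweighted graphs and every $L\le n^{1/3-\epsilon}$, constant or growing, it is hard to approximate within $\Omega(L/\log L)$ (Theorem~\ref{thm:size}).
\end{enumerate}
Standard tools give a ratio of $\min\{L,\sqrt n\}$ (Theorem~\ref{thm:alg}). So the first bound is tight up to a constant, and the second reduces the gap between algorithms and hardness from $L^{\epsilon}$ to a power of $\log\log n$. Our reductions are randomized, unlike those of~\cite{luo,cln}. We do not improve on~\cite{cln} for caps above $n^{1/3}$, or on its factor as a function of $n$ alone.

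The main new tool is a way of gluing paths together that creates many intersections but no useful shortcut (Lemma~\ref{lem:fold}). It lets $d$ paths of length $O(d)$ compare values from an alphabet of size $d^{\Omega(1)}$, while each path also remembers the other answers in its own PCP test. We combine it with known ideas. Comparing values by intersecting lines over a prime field is due to Lee, Svensson and Thiery~\cite{lst}. Forcing a path to be straight by convexity goes back to Behrend~\cite{behrend}, and was used in digraphs by Hesse~\cite{hesse}. Triangular grids of crossing paths appear in~\cite{gkrsy,cln}. Sampling tests and taking a union bound over assignments follows~\cite{lm,lst}.

\section{Preliminary}

\subsection{The barter exchange problem}

An instance of \textsc{Max-Weight-$L$-Exchange} is a digraph on $n$ vertices with nonnegative rational arc weights $w$, and a cap $L$. A solution is a family of vertex-disjoint directed cycles, each with at most $L$ vertices. Its value is the total weight of its arcs, and $\OPT$ is the largest value. \textsc{Max-Size-$L$-Exchange} is the case in which every weight is $1$. A $\rho$-approximation returns a solution of value at least $\OPT/\rho$.

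A \emph{cap function} is an integer function $L(n)$ computable in time polynomial in $n$. The problem with cap function $L(n)$ consists of the instances with $L=L(n)$. Logarithms are to base $2$, and ``disjoint'' means vertex-disjoint.

\subsection{Gap problems and inapproximability}

Each of our reductions maps a \textsc{3Sat} formula, in randomized polynomial time, to an instance and two numbers $Y$ and $K$. If the formula is satisfiable, then $\OPT\ge Y$ with probability at least $0.9$. Otherwise $\OPT<K$ with probability at least $0.9$. A polynomial-time $(Y/K)$-approximation would then imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

A \emph{PCP} with $r$ queries, alphabet $\Sigma$ and error $\delta$ turns a formula of size $m$, in time polynomial in $m$, into a list of tests. Each test reads $r$ distinct positions of a string over $\Sigma$ and has a set of accepted answers in $\Sigma^r$. If the formula is satisfiable, some string passes every test. Otherwise no string passes more than a $\delta$ fraction of them. We use two results on PCPs with small error.

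\begin{theorem}[\textbf{Dinur, Fischer, Kindler, Raz and Safra}~\cite{dfkrs}]\label{thm:dfkrs}
For every $\beta<1$ there are constants $r$ and $C$ such that, for every $2\le s\le2^{(\log m)^{\beta}}$, there is a PCP with $r$ queries, $|\Sigma|\le s^{C}$ and error at most $1/s$. The polynomial that bounds its running time does not depend on $s$.
\end{theorem}

\begin{theorem}[\textbf{Dinur, Harsha and Kindler}~\cite{dhk}]\label{thm:dhk}
There is a constant $C$ and a PCP that has, for large $m$, $r\le(\log\log m)^{C}$ queries, $|\Sigma|^{r}\le m^{C}$ and error at most $m^{-1/(\log\log m)^{C}}$.
\end{theorem}

Theorem~\ref{thm:dhk} is the main construction of~\cite{dhk}, before its final sequential repetition. We need versions in which each query goes to a separate table.

\begin{definition}
An \emph{$r$-prover game} with $N$ questions is an efficiently samplable distribution on tests $(\xi_1,\dots,\xi_r,S)$, where $S\subseteq\Sigma^r$ and each $\xi_j$ is uniform on $[N]=\{1,\dots,N\}$. Strategies $f_1,\dots,f_r:[N]\to\Sigma$ pass the test if $(f_1(\xi_1),\dots,f_r(\xi_r))\in S$. A game for a formula has \emph{error} $\delta$ if some strategies always pass when the formula is satisfiable, and all strategies pass with probability at most $\delta$ when it is not.
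\end{definition}

The next lemma is standard; compare~\cite{tashma}.

\begin{lemma}\label{lem:game}
(i) A PCP with $N$ tests, $r$ queries and error $\delta$ gives an $r$-prover game with $N$ questions, the same alphabet, and error $r^r\delta$.

(ii) For an absolute constant $\gamma>0$, there is a $3$-prover game with $\Sigma=\{0,1\}$, $N=m^{O(1)}$ and error $1-\gamma$.
\end{lemma}

\textbf{Proof}. We first ignore the uniformity of the questions. For (i), send the $j$-th query to prover $j$. Given strategies, fill each position of a string with the answer of an independently and uniformly chosen prover. A test that the provers pass is passed by this string with probability at least $r^{-r}$.

For (ii), by the PCP theorem~\cite{almss} we may assume that each clause has three variables, and that in the unsatisfiable case every assignment violates a constant fraction $\gamma_0$ of the clauses. For each clause we list six tests. Three are copies of the test that sends its three variables to the three provers and checks the clause. The other three each send one of its variables to all provers and check equality. If a fraction $\eta$ of the equality tests fail, then at least a fraction $\gamma_0-3\eta$ of the clause tests fail. So $\gamma=\gamma_0/8$ works.

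In both cases we now have a list of $N$ tests. Draw one uniformly. Independently for each $j$, replace its $j$-th question by the index of a uniformly random test with the same $j$-th question. The new questions are uniform on $[N]$, and each determines the old question. Strategies for the new game act as independent randomized strategies for the old one, so the error does not increase. \qedbox

We also use the following form of Behrend's construction~\cite{behrend}.

\begin{lemma}\label{lem:convex}
Let $M,k,h$ be positive integers and $b=\lceil M^{1/h}\rceil$. The group $\mathbb Z_{kb}^{h}\times\mathbb Z_{khb^2}$ contains an explicit set $V$ of size $M$ with the following property. If $1\le j\le k$ and $v,v_1,\dots,v_j\in V$ satisfy $v_1+\dots+v_j=jv$, then $v_1=\dots=v_j=v$.
\end{lemma}

\textbf{Proof}. Take $M$ of the elements $(y,\|y\|^2)$ with $y\in\{0,\dots,b-1\}^h$. Sums of at most $k$ of them do not wrap around. So the equation gives $\sum_iy_i=jy$ and $\sum_i\|y_i\|^2=j\|y\|^2$ over the integers. Hence $\sum_i\|y_i-y\|^2=0$. \qedbox

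\section{Max-Weight-L-Exchange}\label{sec:weight}

This section proves our main result.

\begin{theorem}\label{thm:weight}
There is an absolute constant $C_0$, and for every $\epsilon\in(0,\tfrac16)$ there are constants $c>0$ and $L_0$, such that the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. \textsc{Max-Weight-$L$-Exchange} with cap function $L=L(n)$ and weights in $\{0,1\}$ has no polynomial-time approximation within
\begin{enumerate}
\item[(a)] $cL$, if $L_0\le L(n)\le2^{(\log n)^{1-\epsilon}}$ for all large $n$;
\item[(b)] $L/(\log\log n)^{C_0}$, if $n^{\epsilon}\le L(n)\le n^{1/3-\epsilon}$ for all large $n$.
\end{enumerate}
\end{theorem}

We reduce from an $r$-prover game. Each question is represented by \emph{variable gadgets}, and a cycle of positive weight has to pass several tests by visiting the gadgets of their questions. Many cycles can share a gadget if they give the same answer. We build the gadgets first and then give the reduction.

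\subsection{Variable gadgets}

A \emph{label} is a tuple $a\in\Sigma^r$ of answers to one test. A gadget for prover $j$ has $d$ \emph{seats}, divided into $q\ge2$ \emph{groups} of equal size, numbered $0,\dots,q-1$. For each seat $\sigma$ and label $a$ it contains a path $T(\sigma,a)$ with $\ell$ arcs, from a vertex $\inp(\sigma,a)$ to a vertex $\outp(\sigma,a)$. We call this path a \emph{track}, and $a_j$ its \emph{value}.

A \emph{pattern} is a map from the groups to $\Sigma\cup\{*\}$ that takes the value $*$ at most once. A track \emph{agrees} with a pattern if its group is mapped to its value or to $*$.

\begin{definition}\label{def:gadget}
A digraph with such tracks is a \emph{variable gadget} if it satisfies the following.
\begin{enumerate}
\item[(G1)] Every path from $\inp(\sigma,a)$ to $\outp(\sigma,a')$ has at least $\ell$ arcs. If it has exactly $\ell$, then $a=a'$ and the path is $T(\sigma,a)$.
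\item[(G2)] There is a list of at most $|\Sigma|+q$ patterns such that, for every family of disjoint tracks, all its members agree with one pattern of the list.
\item[(G3)] We have $\ell\le13d$, and there are at most $80d^2$ vertices.
\end{enumerate}
\end{definition}

Property (G2) needs many intersections between tracks, and each intersection lets a path change tracks. The following construction keeps (G1) in spite of this.

Let $H$ be a disjoint union of digraphs $H_0,\dots,H_{q-1}$. Suppose that the vertices lie in layers $0,\dots,\ell$ and that every arc goes from one layer to the next. Vertices up to some fixed layer are \emph{early}, and the others are \emph{late}. Take a set of disjoint \emph{pairs}, each consisting of an early and a late vertex outside layers $0$ and $\ell$. A pair has \emph{type} $(I,J)$ if its early vertex is in $H_I$ and its late vertex is in $H_J$. Its \emph{span} is the layer of its late vertex minus the layer of its early vertex, which is positive. \emph{Folding} $H$ means identifying the two vertices of every pair.

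\begin{lemma}\label{lem:fold}
Suppose that every pair has a type $(I,J)$ with $I<J$. Suppose also that any two distinct pairs $\pi,\pi'$, of types $(I,J)$ and $(I',J')$, satisfy the following.
\begin{enumerate}
\item[(E)] If $H$ has a path from the early vertex of $\pi$ to that of $\pi'$, then $J'\ge J$ and $\pi'$ has smaller span than $\pi$.
\item[(L)] If $H$ has a path from the late vertex of $\pi$ to that of $\pi'$, then $I'\ge I$ and $\pi'$ has larger span than $\pi$.
\end{enumerate}
Then, for each $I_0$, every path of the folded graph from layer $0$ of $H_{I_0}$ to layer $\ell$ of $H_{I_0}$ has at least $\ell$ arcs. If it has exactly $\ell$, it is a path of $H$.
\end{lemma}

\textbf{Proof}. For each arc of the path, choose an arc of $H$ that it comes from. This cuts the path into maximal \emph{pieces} that are paths of $H$, each with at least one arc. Between consecutive pieces the path jumps across a pair. It jumps either \emph{up}, from the early vertex to the late one, or \emph{down}. The number of arcs is
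\begin{equation}\label{eq:length}
\ell+(\text{total span of the down-jumps})-(\text{total span of the up-jumps}).
\end{equation}

We claim that some piece starts early and ends late. Otherwise the jumps are up, down, up, and so on, ending with an up-jump. By (E) and (L), neither coordinate of the type decreases from one jump to the next. The first jump has $I=I_0$, and so $J>I_0$. The last jump has $J=I_0$, a contradiction.

Fix such a piece. An up-jump before it starts a piece that is entirely late. That piece ends with a down-jump, which has larger span by (L). An up-jump after the fixed piece ends a piece that is entirely early. That piece began with a down-jump, which has larger span by (E). In both cases the two jumps lie on the same side of the fixed piece, so different up-jumps are matched with different down-jumps. Hence \eqref{eq:length} exceeds $\ell$ whenever there is a jump. \qedbox

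\begin{lemma}\label{lem:gadget}
Let $|\Sigma|,q\ge2$ and $B\ge64q^3|\Sigma|^{r+6}$. For each prover $j$ one can build, in time polynomial in $B$, a variable gadget with $B/2\le d\le B$, where $d$ and $\ell$ do not depend on $j$. It has the following further property. For each label $a$ there is a permutation $\tau_a$ of the seats such that tracks $T(\sigma,a)$ and $T(\sigma',a')$ of equal value are disjoint whenever $\tau_a(\sigma)\ne\tau_{a'}(\sigma')$.
\end{lemma}

\textbf{Proof}. Choose a prime $p$ with $|\Sigma|<p\le2|\Sigma|$ and regard $\Sigma$ as a subset of $\mathbb F_p=\{0,\dots,p-1\}$. Put $p'=(p-1)/2$ and $P=4qp$. Lemma~\ref{lem:convex}, with parameters $(|\Sigma|,P,1)$, gives a group $U_0$ of order $P^2|\Sigma|^3$ and distinct elements $v_z\in U_0$ for $z\in\Sigma$.

Let $g=\lfloor B/(qp'|U_0|)\rfloor$. Since $qp'|U_0|\le64q^3|\Sigma|^6$, we have $g\ge|\Sigma|^r$. Fix an injection $e:\Sigma^r\to\mathbb Z_g$. Let $U=U_0\times\mathbb Z_g$ and $\lambda=|U|$. The seats of group $I$ are the triples $(I,y,u)$ with $0\le y<p'$ and $u\in U$. Thus $d=qp'\lambda$ lies between $B/2$ and $B$. Define
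\[
\tau_a(I,y,u)=\bigl(I,y,u+(0,e(a))\bigr).
\]

\emph{The tracks.} For each group $I$, each \emph{phase} $i\in\{0,\dots,P-1\}$, each $c\in\mathbb F_p$ and each $u\in U$, the graph $H_I$ has a \emph{lane} $(I,i,c,u)$. A lane is a path of $\lambda$ new vertices, in layers $i\lambda+1,\dots,(i+1)\lambda$. We put $\ell=P\lambda+1$. The layers up to $2qp\lambda$ are early. For groups $I,J$ and $x\in\{0,\dots,p-1\}$, define an early phase and a late phase by
\[
i^-(J,x)=2pJ+x,\qquad i^+(I,x)=2qp+2pI+p-1-x.
\]
For $z\in\Sigma$, define $\phi_i(z)\in\mathbb F_p$ by
\[
\phi_i(z)=\begin{cases}
xz&\text{if }i=i^-(J,x)\text{ for some }J,x,\\
xz+p'&\text{if }i=i^+(I,x)\text{ for some }I,x,\\
0&\text{otherwise.}
\end{cases}
\]
Let $\sigma=(I,y,u)$ be a seat and $a$ a label with $a_j=z$. The track $T(\sigma,a)$ starts at a new vertex $\inp(\sigma,a)$ in layer $0$. It runs through the lanes
\[
\bigl(I,\ i,\ y+\phi_i(z),\ u+(iv_z,e(a))\bigr),\qquad i=0,\dots,P-1,
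\]
and ends at a new vertex $\outp(\sigma,a)$ in layer $\ell$. We add to $H_I$ the connecting arcs that these tracks need, and no others.

\emph{The pairs.} Number the elements of $U$ by $1,\dots,\lambda$. For all $I<J$, all $x,c\in\mathbb F_p$ and all $\alpha,\beta\in U$, pair
\[
\text{vertex $\beta$ of lane }(I,i^-(J,x),c,\alpha)\quad\text{with}\quad\text{vertex $\alpha$ of lane }(J,i^+(I,x),c,\beta).
\]
Either vertex determines $I,J,x,c,\alpha,\beta$, so the pairs are disjoint. The gadget is the folded graph. Pairs join different groups, so every track is still a simple path.

\emph{Property (G1).} The pair above has type $(I,J)$ and span
\[
(2qp+p-1)\lambda+2\lambda(pI-pJ-x)+\alpha-\beta.
\]
Note that $\alpha-\beta$ varies by less than $2\lambda$. Move in $H$ from one paired early vertex to another. If we stay in one lane, then only $\beta$ changes, and it increases. If we reach a later phase, then $I$ is unchanged, $J$ does not decrease, and $pJ+x$ increases by at least $1$. In both cases the span decreases, so (E) holds. Now move from one paired late vertex to another. Either only $\alpha$ changes and it increases, or $J$ is unchanged, $I$ does not decrease, and $pI-x$ increases by at least $1$. So (L) holds.

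By Lemma~\ref{lem:fold}, it remains to consider a path of $H$ from $\inp(\sigma,a)$ to $\outp(\sigma,a')$. An arc from phase $i$ to phase $i+1$ adds $\phi_{i+1}(z_i)-\phi_i(z_i)$ to $c$ and $(v_{z_i},0)$ to $u$, for some $z_i\in\Sigma$. The $\mathbb Z_g$ coordinate never changes, so $e(a)=e(a')$ and $a=a'$. With $z=a_j$, the $U_0$ coordinate gives $\sum_{i=0}^{P-2}v_{z_i}=(P-1)v_z$. By Lemma~\ref{lem:convex}, every $z_i$ equals $z$. The path is therefore $T(\sigma,a)$.

\emph{Intersections.} Take tracks of values $z,z'$ at seats $(I,y,u)$ and $(J,y',u')$ with $I<J$. By the choice of the pairs, they meet exactly when
\[
y+xz=y'+xz'+p'\quad\text{for some }x\in\mathbb F_p.
\]
If $z\ne z'$, this equation has a solution. If $z=z'$, it has none, because $0\le y<p'\le y'+p'<p$. Next take two tracks of equal value in the same group. If $\tau_a(\sigma)\ne\tau_{a'}(\sigma')$, they have different ends and use different lanes in every phase, so they are disjoint. This proves the further property.

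\emph{Property (G2).} In a family of disjoint tracks, any two from different groups have equal values. So either the family lies in one group, or all its tracks have one value. We list the $|\Sigma|$ constant patterns and, for each group, one pattern that maps it to $*$.

\emph{Property (G3).} Since $p'\ge p/3$, we have $\ell=4qp\lambda+1\le13d$. The lanes have $4(qp\lambda)^2\le36d^2$ vertices. The ends of the tracks add $2d|\Sigma|^r\le2d^2$. \qedbox

\subsection{The reduction}\label{sec:reduction}

\textbf{Proof of Theorem~\ref{thm:weight}}. Let the formula have size $m$, which we may assume to be large. Put $n=m^{C_1}$ for a large integer constant $C_1$, and let $L=L(n)$. In both cases of the theorem, $L\le n^{1/3-\epsilon}$.

We use an $r$-prover game with error $\delta$ and $N$ questions, where $N$ is bounded by a polynomial in $m$ that does not depend on $C_1$. We also use integers $q\ge2$ and $t\ge1$, and put $k=rt$. These are chosen at the end of the proof so that $k=O(\log n)$ and
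\begin{align}
(\delta+r/q)^t&\le L^{-2},\label{eq:error}\\
1920\,k^2q^3|\Sigma|^{r+6}&\le L.\label{eq:room}
\end{align}
By \eqref{eq:room}, we may apply Lemma~\ref{lem:gadget} with $B=L/(30k)$, and it gives $d\ge L/(60k)\ge20k$. Put $M=\lfloor Nd/(20k)\rfloor$. Then
\begin{equation}\label{eq:dM}
d\le L/(30k)\qquad\text{and}\qquad1\le M\le Nd.
\end{equation}

\textbf{Construction:} Let $h=\lceil1/\epsilon\rceil$. Let $\Gamma$ and $V\subseteq\Gamma$ be the group and the set of Lemma~\ref{lem:convex} for $(M,k,h)$. We divide the \emph{steps} $1,\dots,k$ into $t$ \emph{rounds} of $r$ consecutive steps. The $j$-th step of a round belongs to prover $j$. For each step $i$, point $o\in\Gamma$ and question $\xi\in[N]$, take a separate copy $G(i,o,\xi)$ of the gadget for the prover of step $i$.

A \emph{route} is a pair $(o,v)\in\Gamma\times V$. For each round, a route draws a test of the game. This gives it a question $\xi_i$ for each step $i$. For each step, it also draws a uniform group $I_i$ and then a uniform seat $\sigma_i$ in that group. The draws are independent across routes, rounds and steps, and the groups and seats are independent of the tests. At step $i$ the route uses seat $\sigma_i$ of the gadget $G(i,o+iv,\xi_i)$. Write $\inp_i(a)$ and $\outp_i(a)$ for the ends of $T(\sigma_i,a)$ in that gadget. For each route we add the following.
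\begin{itemize}
\item If steps $i$ and $i+1$ are in the same round, we add a \emph{link}, which is an arc from $\outp_i(a)$ to $\inp_{i+1}(a)$, for every label $a$.
\item If step $i+1\le k$ starts a new round, we add a link from $\outp_i(a)$ to $\inp_{i+1}(a')$ for every $a$ and every $a'$ accepted by the test of the new round.
\item We add a \emph{return path} of $L-k(\ell+1)$ new vertices. Its first vertex receives an arc from every $\outp_k(a)$. Its last vertex sends an arc to $\inp_1(a)$ for every $a$ accepted by the first test.
\end{itemize}
Since $k(\ell+1)\le14kd<L/2$, a return path has more than $L/2$ vertices. The first arc inside each return path has weight $1$. All other arcs have weight $0$.

A choice of one accepted label for each round determines a cycle through $k$ tracks and the return path of the route. We call it a \emph{regular cycle} of the route. It has exactly $L$ vertices and weight $1$.

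By (G3) and \eqref{eq:dM}, the number of vertices is at most
\[
|\Gamma|\,(80kNd^2+ML)\le|\Gamma|NL^2\le h(2k)^{h+2}N^3L^{3+2/h}.
\]
Here $L^{3+2/h}\le n^{1-2\epsilon}$ and $h(2k)^{h+2}=n^{o(1)}$. We take $C_1$ large enough that $N^3\le n^{\epsilon}$. So there are at most $n$ vertices, and we add isolated vertices to reach exactly $n$. The construction takes polynomial time.

\textbf{Completeness:} Suppose that the formula is satisfiable, and fix strategies $f_1,\dots,f_r$ that always pass. For each route, take the regular cycle whose labels are their answers. In any one gadget, all tracks of these cycles have the same value.

Say that a route \emph{collides} if, at some step $i$, another route uses the same gadget and has the same permuted seat $\tau_a(\sigma_i)$, where $a$ denotes each route's own label. By Lemma~\ref{lem:gadget}, the cycles of the routes that do not collide are disjoint.

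At step $i$, exactly $M-1$ other routes pass through the point of a given route. Their questions are uniform. Their seats are uniform and independent of their tests, so the same is true of their permuted seats. Hence a route collides with probability at most $kM/(Nd)\le1/20$. By Markov's inequality, with probability at least $0.9$ at most half of the routes collide. In that case
\begin{equation}\label{eq:yes}
\OPT\ \ge\ \frac{|\Gamma|M}{2}\ \ge\ \frac{|\Gamma|Nd}{80k}\ \ge\ \frac{|\Gamma|NL}{4800k^2}.
\end{equation}

\textbf{Soundness:} The next two lemmas use only (G1)--(G3), \eqref{eq:error} and \eqref{eq:dM}. They hold however the seat $\sigma_i$ is chosen inside the random group $I_i$. We will use them again in Section~\ref{sec:size}.

\begin{lemma}\label{lem:regular}
A cycle that has at most $L$ vertices and meets a return path is regular.
\end{lemma}

\textbf{Proof}. The cycle contains the whole return path, say that of the route $(o,v)$, and it is too short to contain a second one. Links lead from one step to the next. So the rest of the cycle visits exactly one gadget at each step, at points $o_1,\dots,o_k$ with $o_1=o+v$ and $o_k=o+kv$.

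The link that it takes after step $i$ belongs to a route whose second coordinate is $v_i=o_{i+1}-o_i\in V$. These $k-1$ elements sum to $(k-1)v$, so they all equal $v$ by Lemma~\ref{lem:convex}. Thus $o_i=o+iv$, and every link of the cycle belongs to the route $(o,v)$.

At step $i$, the cycle therefore enters at some $\inp_i(a)$ and leaves at some $\outp_i(a')$. By (G1), it uses at least $\ell+1$ vertices of that gadget. It has at most $k(\ell+1)$ vertices outside the return path, so equality holds at every step. By (G1) again, $a=a'$ and the cycle follows the track. By construction, its label is then constant in each round and accepted by the test of that round. \qedbox

\begin{lemma}\label{lem:sound}
Let $\kappa=3+\lceil k\log(|\Sigma|+q)/\log L\rceil$. If the formula is unsatisfiable, then with probability at least $0.9$ every family of disjoint regular cycles has fewer than $K=\kappa|\Gamma|N$ members.
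\end{lemma}

\textbf{Proof}. A \emph{state} assigns to every gadget a pattern from its list in (G2). There are at most $(|\Sigma|+q)^{k|\Gamma|N}$ states, and the set of states does not depend on the random draws. Given a state, a route \emph{reads} at step $i$ the symbol that the pattern of its gadget assigns to $I_i$. The route \emph{complies} with the state if, in every round, it either reads a $*$ or reads a tuple that its test accepts.

Disjoint regular cycles belong to different routes. By (G2), there is a state with which all these routes comply. It therefore suffices to bound the number of complying routes for every state.

Fix a state, a route and a round. The points that the route visits are then fixed. Given the test, each step reads $*$ with probability at most $1/q$. Given the groups instead, the symbol read at each step is a function of the question of that step alone. After $*$ is replaced by any fixed symbol, these functions are strategies for the game, so they pass with probability at most $\delta$. Thus the condition for this round holds with probability at most $\delta+r/q$. By \eqref{eq:error}, the route complies with probability at most $L^{-2}$, independently of the other routes.

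There are $|\Gamma|M\le|\Gamma|NL$ routes, and $\kappa\ge3$. So the probability that at least $K$ routes comply with the state is at most
\[
\binom{|\Gamma|M}{K}L^{-2K}\le\Bigl(\frac{3|\Gamma|M}{KL^2}\Bigr)^{K}\le L^{-K}.
\]
Summing over the states gives at most $L^{-3|\Gamma|N}\le0.1$. \qedbox

By Lemma~\ref{lem:regular}, every cycle of positive weight in a solution is regular. So for an unsatisfiable formula, $\OPT<\kappa|\Gamma|N$ with probability at least $0.9$.

\textbf{Inapproximability ratio:} By \eqref{eq:room} we have $|\Sigma|+q\le L$, so $\kappa\le k+3\le4k$. Together with \eqref{eq:yes}, this gives a gap of at least
\[
\frac{L}{19200\,k^3}.
\]
It remains to choose the game, $q$ and $t$.

For (a), let $r$ and $C$ be the constants of Theorem~\ref{thm:dfkrs} for $\beta=1-\epsilon/2$. Put
\[
\eta=\frac{1}{2(3+C(r+6))},\qquad s=q=\lfloor L^{\eta}\rfloor,\qquad t=\lceil4/\eta\rceil.
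\]
Then $k$ depends only on $\epsilon$. For large $m$ we have $\log s\le(C_1\log m)^{1-\epsilon}\le(\log m)^{\beta}$, and $s\ge2$ if $L_0$ is large. So Theorem~\ref{thm:dfkrs} and Lemma~\ref{lem:game}(i) give a game with $|\Sigma|\le s^C$ and $\delta\le r^r/s$. If $L_0$ is large enough in terms of $\epsilon$, then $\delta+r/q\le L^{-\eta/2}$, which gives \eqref{eq:error}. Also $q^3|\Sigma|^{r+6}\le\sqrt L$, which gives \eqref{eq:room} for large $L_0$. This proves (a) with $c=1/(19200k^3)$.

For (b), apply Lemma~\ref{lem:game}(i) to Theorem~\ref{thm:dhk}, and let $C$ be the constant of that theorem. Put $\Lambda=(\log\log m)^C$, $q=m$ and $t=\lceil4C_1\Lambda\rceil$. Then $k=O(\Lambda^2)$. For large $m$,
\[
\delta+r/q\le r^rm^{-1/\Lambda}+r/m\le m^{-1/(2\Lambda)}.
\]
Hence $(\delta+r/q)^t\le n^{-2}$, which gives \eqref{eq:error}. We have $q^3|\Sigma|^{r+6}\le m^{3+7C}$ and $L\ge m^{\epsilon C_1}$, so \eqref{eq:room} holds if $\epsilon C_1\ge4+7C$. For large $m$ the gap is at least $L/(\log\log n)^{6C+1}$. This proves (b). \qedbox

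\section{Max-Size-L-Exchange}\label{sec:size}

The gadget of Lemma~\ref{lem:gadget} contains short cycles of its own. They do no harm when their weight is $0$, but they would count in an unweighted graph. We replace the gadget by an acyclic one for Boolean values. This costs a factor of $\log L$.

\begin{theorem}\label{thm:size}
There are absolute constants $c>0$ and $L_0$ such that the following holds for every $\epsilon\in(0,\tfrac16)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If $L_0\le L(n)\le n^{1/3-\epsilon}$ for all large $n$, then \textsc{Max-Size-$L$-Exchange} with cap function $L=L(n)$ has no polynomial-time approximation within $cL/\log L$.
\end{theorem}

\textbf{Proof}. We reduce from the game of Lemma~\ref{lem:game}(ii), which has $r=3$, $\Sigma=\{0,1\}$ and $\delta=1-\gamma$. As before, $n=m^{C_1}$ and $L=L(n)$. Put
\[
q=\lceil6/\gamma\rceil,\qquad t=\lceil(4/\gamma)\ln L\rceil,\qquad k=3t.
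\]
Then $\delta+r/q\le1-\gamma/2$, so \eqref{eq:error} holds. Let $D$ be the largest even integer with $qD\le L/(30k)$. If $L_0$ is large, then $D\ge40k$. Put $d=qD=\Theta(L/\log L)$ and $M=Nd/2$, so that \eqref{eq:dM} holds.

\textbf{Construction:} The gadget has $D$ seats in each group. There are $W=4d$ tracks of value $0$, which we call \emph{rows}, and $W$ tracks of value $1$, which we call \emph{columns}. Number each kind from $1$ to $W$ in nondecreasing order of group. In $H$, the tracks are disjoint paths through layers $0,\dots,\ell$, where $\ell=2W+1$, and $H_I$ consists of the tracks of group $I$. The layers up to $W$ are early.

Whenever row $\alpha$ is in a smaller group than column $\beta$, pair the vertex of row $\alpha$ in layer $\beta$ with the vertex of column $\beta$ in layer $W+\alpha$. The gadget is the folded graph.

This pair has span $W+\alpha-\beta$, so conditions (E) and (L) hold. Lemma~\ref{lem:fold} gives (G1), because the only paths of $H$ from layer $0$ to layer $\ell$ are the tracks.

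For (G2), take a family of disjoint tracks. Let $I$ be the smallest group in which it has a row, or $I=q-1$ if it has no row. The family has no row in a group below $I$ and no column in a group above $I$. So it agrees with the pattern that is $1$ below $I$, $*$ at $I$, and $0$ above $I$. There are $q$ such patterns. Property (G3) holds since $\ell=8d+1$ and there are at most $8d(8d+2)$ vertices.

The gadget is acyclic. To see this, give the vertex of row $\alpha$ in layer $y$ the height $\alpha+y$, and give the vertex of column $\beta$ in layer $y$ the height $\beta+y-W$. Paired vertices have equal heights, and every arc raises the height by $1$.

Now carry out the construction of Section~\ref{sec:reduction} with this gadget and two changes. First, every arc has weight $1$. Second, seats are assigned after all routes have drawn their tests and groups. If at most $D$ routes drew a given group of a given gadget, they receive distinct seats in it. Otherwise they receive arbitrary seats in it, and we call them \emph{crowded}. The bound on the number of vertices is unchanged.

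\textbf{Completeness:} Fix a route and a step. The number of other routes with the same gadget and group is binomial, with mean $(M-1)/(Nq)\le D/2$. By Chebyshev's inequality, it reaches $D$ with probability at most $2/D$. So a route is crowded at some step with probability at most $2k/D\le1/20$. With probability at least $0.9$, at least half of the routes are never crowded.

If the formula is satisfiable, take for each of these routes the regular cycle given by strategies that always pass. In each gadget, these cycles use distinct rows only or distinct columns only. They are therefore disjoint, and $\OPT\ge L\cdot|\Gamma|Nd/4$.

\textbf{Soundness:} The gadgets are acyclic and links lead from one step to the next, so every cycle meets a return path. By Lemma~\ref{lem:regular}, every cycle of a solution is regular. If the formula is unsatisfiable, Lemma~\ref{lem:sound} gives $\OPT<L\cdot\kappa|\Gamma|N$ with probability at least $0.9$.

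\textbf{Inapproximability ratio:} Here $|\Sigma|+q$ is an absolute constant and $k=O(\log L)$. So $\kappa$ is bounded by an absolute constant, and the gap is $d/(4\kappa)=\Omega(L/\log L)$. \qedbox

\section{An algorithm for Max-Weight-L-Exchange}

When $L$ grows with $n$, one cannot list all short cycles and run a set packing algorithm. We record an upper bound that holds for every cap, to show how close our lower bounds are. It combines two known tools: finding improving cycles by a Bellman--Ford computation~\cite{glorie}, and the greedy rule of~\cite{los}.

\begin{theorem}\label{thm:alg}
\textsc{Max-Weight-$L$-Exchange}, with $L$ part of the input, has a polynomial-time approximation within $\min\{L,\sqrt n\}$.
\end{theorem}

\textbf{Proof}. Consider the linear program with a variable $x_Q\ge0$ for each cycle $Q$ of length $|Q|\le L$. It maximizes $\sum_Qw(Q)x_Q$ subject to $\sum_{Q\ni u}x_Q\le1$ for every vertex $u$. Its optimum is at least $\OPT$.

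A dual vector $y\ge0$ is infeasible exactly when some cycle of length at most $L$ has positive weight under the arc weights $w(u,v)-y_u$. Dynamic programming finds a closed walk of positive weight with at most $L$ arcs, if one exists. Such a walk splits into cycles of length at most $L$, and one of them has positive weight. So the ellipsoid method gives an optimal $x$ with polynomial support.

Scan the support in nonincreasing order of $w(Q)/\sqrt{|Q|}$, and keep each cycle that is disjoint from those kept so far. Charge every cycle of the support to the first kept cycle that meets it, possibly itself. The cycles $Q$ charged to a kept cycle $R$ satisfy $\sum x_Q\le|R|$ and $\sum x_Q|Q|\le\min\{L^2,n\}$. By the order of the scan and the Cauchy--Schwarz inequality,
\[
\sum x_Qw(Q)\le\frac{w(R)}{\sqrt{|R|}}\sum x_Q\sqrt{|Q|}\le w(R)\min\{L,\sqrt n\}.
\]
Summing over $R$ completes the proof. \qedbox

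\section{Conclusion and future work}

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation ratio for clearing a barter exchange grows almost linearly with the cap, for caps up to $n^{1/3-\epsilon}$. Table~\ref{tab:summary} lists the bounds.

\begin{table}[ht]
\centering
\caption{\label{tab:summary}Hardness factors, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, beside those of Luo et al. A ratio of $L$ is achievable in every row.}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Problem & Cap & This paper & Luo et al.~\cite{luo}\\
\hline\hline
\textsc{Max-Weight-$L$-Exchange} & $L_0\le L\le2^{(\log n)^{1-\epsilon}}$ & $\Omega(L)$ & $14/13$ (general $L$)\\
\hline
\textsc{Max-Weight-$L$-Exchange} & $n^{\epsilon}\le L\le n^{1/3-\epsilon}$ & $L/(\log\log n)^{O(1)}$ & $14/13$ (general $L$)\\
\hline
\textsc{Max-Size-$L$-Exchange} & $L_0\le L\le n^{1/3-\epsilon}$ & $\Omega(L/\log L)$ & $698/697$ ($L=3$)\\
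\hline
\end{tabular}
\end{table}

Three questions remain. The first is to remove the loss in the second row, which comes only from the PCP. The sliding scale conjecture~\cite{bglr} asks for a PCP with a constant number of queries, a polynomial alphabet and polynomially small error. Such a PCP would make $k$ constant in our proof and give $\Omega(L)$ in that row too. The second is whether the factor $\log L$ in the unweighted case reflects a real difference between the two problems. The third concerns caps between $n^{1/3}$ and $\sqrt n$, where our graphs have too many vertices and a gap of $L^{\epsilon}$ is still open.

\end{document}
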